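# A short proof of the Gumbel limit theorem for Poisson deconvolution in fluorescence microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform confidence surfaces for a deconvolved microscope image rest on a Gumbel limit theorem for the maximal deviation of the estimator, stated by Bissantz, Bissantz and Proksch (2015). This paper gives a short proof. The photon counts are added over blocks of a single size, each block total is coupled with one normal variable, and a moment estimate gives a uniform approximation by a stationary Gaussian field.

The hypotheses of the original statement contradict each other. We remove the contradiction and retain the original bandwidth conditions. An example shows that a condition on the unobserved part of the image is then needed. This condition holds automatically for the point-spread function used in the original data analysis.

*Key words:* confidence bands, deconvolution, Gumbel limit, Poisson regression, quantile coupling.

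## 1 Introduction

A fluorescence microscope records photon counts whose means form a blurred version $g=f*\psi$ of the image $f$. To separate real structure from noise, one needs a confidence statement that holds at all points of the image simultaneously. Bissantz, Bissantz and Proksch (2015), cited below as BBP, derive such statements from their Theorem 1, a Gumbel law for the maximal standardized error of a spectral estimator.

Following Bickel and Rosenblatt (1973a), such laws are proved by approximating the error by a stationary Gaussian field and then quoting the classical limit theorem for that field. The work lies in the approximation. BBP extend the method of Proksch et al. (2015). They establish a strong invariance principle for double-indexed partial sums, sum by parts in each quadrant, apply the modulus of continuity of the Wiener sheet, make three Gaussian comparison steps, and treat the coordinate axes separately.

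Later work on related models also rests on substantial coupling theorems. Proksch et al. (2018) treat scan statistics in inverse regression, including Poisson data, by the approximation of suprema due to Chernozhukov et al. (2014). Lachièze-Rey and Muirhead (2021) treat shot noise fields by a dyadic coupling of Komlós–Major–Tusnády type.

The aim here is to show that the scalar Berry–Esseen theorem and the inequalities of Rosenthal and Morrey suffice. The Gumbel law tolerates an error of any positive power of the bandwidth $h$, and passing from a pointwise bound in $p$-th mean to a uniform one costs only a factor $h^{-2/p}$. A crude coupling is therefore enough.

The ingredients are not new. Quantile coupling of block sums goes back to Csörgő and Révész (1975), and Neumann and Polzehl (1998) couple sums over small intervals to construct confidence bands. Splitting the error into a projection part and a coupling part is also standard; see Cattaneo and Yu (2024). The contribution is their combination into a direct proof, together with a corrected treatment of the bias.

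Section 2 states the result and explains the amendments to the printed statement. Section 3 compares the two proofs, Section 4 lists the tools, and Section 5 contains all proofs.

## 2 Statistical modeling and mathematical preliminaries

We observe independent counts
$$Y_j\sim\text{Poisson}(g(x_j)),\qquad x_j=\frac{j}{na},\qquad j\in J_n=\{-n,\dots,n\}^2 .$$
Here $g=f*\psi\ge0$, the function $\psi\in L^1(\mathbb R^2)$ is real and known, and $a=a_n\to0$. The bandwidth $h=h_n$ tends to zero, and
$$N=nah$$
is the number of pixels per bandwidth.

We use $\mathcal F\varphi(\xi)=\int\varphi(z)e^{-i\xi^Tz}dz$. The $L^p$ norm of a function is $\|\cdot\|_p$, and $\|U\|_{(p)}=(\mathbb E|U|^p)^{1/p}$ for a random variable $U$. Constants $C$ may depend on the fixed functions and exponents, but not on $n$ or on the location. Throughout, $n$ is large.

### 2.1 Estimation

Let $\mathcal F\eta$ be a cut-off function and $\beta$ the degree of ill-posedness, both specified below. Put
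$$\Psi_h(\xi)=\frac{h^\beta}{\mathcal F\psi(\xi/h)},\qquad \Psi=\lim_{h\to0}\Psi_h,\qquad k_h=\mathcal F^{-1}(\Psi_h\mathcal F\eta),\qquad K=\mathcal F^{-1}(\Psi\mathcal F\eta).$$
The limit exists by Lemma 1. The estimator of BBP and its asymptotic variance are
$$\hat f_n(y)=\frac1{N^2h^\beta}\sum_{j\in J_n}Y_j\,k_h\Big(\frac{y-x_j}h\Big),\qquad v_n(y)=\frac{g(y)\|K\|_2^2}{N^2h^{2\beta}}. \tag{1}$$
The pixels cover the square $A_n=[-r_n,r_n]^2$, where $r_n=(n+\frac12)/(na)$. The signal outside this square gives rise to the deterministic *edge term*
$$b_n(y)=\frac1{h^2}\int_{\mathbb R^2\setminus A_n}g(z)\,k_h\Big(\frac{y-z}h\Big)dz .$$

### 2.2 Assumptions

**Assumption 1.** There are constants $S_f,S_g,g_*>0$ such that

(i) $\int(1+|\xi|)^{S_f}|\mathcal Ff(\xi)|\,d\xi<\infty$;

(ii) $\int(1+|z|)^{S_g}g(z)\,dz<\infty$;

(iii) $g$ and $\nabla g$ are bounded, $\nabla g$ is Lipschitz, and $g\ge g_*$ on $[0,1]^2$.

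**Remark 1.** BBP require $g\ge g_*$ on all of $\mathbb R^2$. No such function satisfies (ii), so their statement is vacuous if read literally. Part (iii) above is weaker and removes the contradiction.

**Assumption 2.** The function $\mathcal F\eta$ is real, even, supported in $[-1,1]^2$, equal to $1$ near the origin, and bounded by $1$ in modulus. It belongs to $C^{S_\eta}(\mathbb R^2)$ for an integer $S_\eta\ge3$.

**Assumption 3.** We have $1/\mathcal F\psi=P^\gamma$, where $\gamma\ge1$ and $P$ is a possibly complex polynomial of degree $\beta'\ge1$.

Set $\beta=\beta'\gamma$. Let $S=S_\eta$ if $\gamma\in\mathbb N$, and $S=\min(S_\eta,\lfloor\gamma\rfloor)$ otherwise. The bandwidth conditions of BBP are
$$\frac{\log^2n}{na^2h^2}\to0,\qquad N\sqrt{\log n}\,\Big(\frac1{na}+h^{\beta+S_f}+(a^2h)^S\Big)\to0. \tag{2}$$
The summand $(a^2h)^S$ is meant to bound the edge term. The next assumption ensures that it does, and has no other use.

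**Assumption 4.** Let $\nu=S_gS_f/(S_f+2)$. For some integer $s\ge S$, the functions $\mathcal Fk_h$, $0<h\le1$, are bounded in $C^s(\mathbb R^2)$, and
$$a^\nu(ah)^s\log^2(ah)=O\big((a^2h)^S\big). \tag{3}$$

**Remark 2.**

(i) If one can take $s\ge2S$, then (3) is automatic. This covers the point-spread function $\psi(z)\propto e^{-|z|/\lambda}$ of BBP's data analysis, with every admissible $\eta$. There $S=1$ and $\Psi_h(\xi)\propto(h^2+\lambda^2|\xi|^2)^{3/2}$, so $s=3$ is allowed. It also covers all integer $\gamma$ when $\mathcal F\eta\in C^\infty$.

(ii) By Lemma 1, $s=S$ is always allowed. Under (2), Assumption 4 therefore holds for all admissible $\psi$ and $\eta$ if $\nu>S$ and $a^{\nu-S}\log^2n=O(1)$. This asks for enough moments of $g$ and a logarithmic rate for $a_n$.

### 2.3 Theoretical results

Define
$$\Lambda=\frac{\int\xi\xi^T|\Psi\mathcal F\eta|^2d\xi}{\int|\Psi\mathcal F\eta|^2d\xi},\qquad C_{n,1}=\frac1{h^2}\sqrt{\frac{\det\Lambda}{(2\pi)^3}},\qquad d_n=\sqrt{2\log C_{n,1}}+\frac{\log(2\log C_{n,1})}{2\sqrt{2\log C_{n,1}}}. \tag{4}$$
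The limit theorem in question is
$$\lim_{n\to\infty}\mathbb P\Big(d_n\Big(\sup_{y\in[0,1]^2}\frac{|\hat f_n(y)-f(y)|}{\sqrt{v_n(y)}}-d_n\Big)<\kappa\Big)=e^{-2e^{-\kappa}},\qquad\kappa\in\mathbb R. \tag{5}$$

**Theorem 1.** *Let Assumptions 1–3 and (2) hold.*

*(i) The limit (5) holds with $\hat f_n-f$ replaced by $\hat f_n-\mathbb E\hat f_n$, and also with $\hat f_n-f$ replaced by $\hat f_n-f+h^{-\beta}b_n$.*

*(ii) The limit (5) itself holds whenever $N\sqrt{\log n}\,\sup_{[0,1]^2}|b_n|\to0$. This is the case under Assumption 4.*

By Lemma 4(i), the condition in (ii) is equivalent to the standardized bias being uniformly $o(1/\sqrt{\log n})$. The proof of BBP starts from this same property, so Theorem 1 covers every case in which that starting point is valid. The property does not follow from the other hypotheses.

**Proposition 1.** *There are $f,\psi,\eta,a_n,h_n$ satisfying Assumptions 1–3 and (2), with $S_g=S$, for which (5) is false.*

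**Remark 3.** BBP use several normalizations of $K$. Their constant $C_2$ is written here as $\det\Lambda$, which does not depend on the normalization. We also correct two misprints. The function $\Psi$ is the $\gamma$-th power of the leading form of $P$, and the factor $h^{-2}$ in $C_{n,1}$ stands outside the root, as in Proksch et al. (2015).

## 3 Discussion

The Gaussian approximation takes three steps. Step 1 replaces the invariance principle of BBP, the summation by parts, and the treatment of quadrants and axes (their Lemmas 4, 7, 8 and 12). Steps 2 and 3 replace their Gaussian comparison arguments (Lemmas 9–11). In particular, the single inequality (9) handles both the varying intensity and the finite window.

No dyadic construction, multivariate normal approximation or entropy bound is used. The only extreme value input is the theorem on stationary Gaussian fields that BBP also quote at the end of their proof.

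The price is a poor approximation rate, which does not affect the limit. We do not claim that Assumption 4 is the weakest condition making the edge term negligible.

## 4 Auxiliary results

We use the following classical results.

* **Berry–Esseen theorem.** For a standardized sum of $m$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\mu_3$, the distribution function differs from the standard normal one, $\Phi$, by at most $C\mu_3\sigma^{-3}m^{-1/2}$.
* **Rosenthal's inequality** (Rosenthal, 1970). For independent centered $U_i$ and $p\ge2$,
$$\Big\|\sum U_i\Big\|_{(p)}\le C_p\Big(\sum\|U_i\|_{(2)}^2\Big)^{1/2}+C_p\Big(\sum\|U_i\|_{(p)}^p\Big)^{1/p}.$$
By Fatou's lemma, this extends to series converging in mean square.
* **Morrey's inequality.** If $p>2$ and $F$ is $C^1$ on a closed unit square $Q$, then $\sup_Q|F|^p\le C_p\int_Q(|F|^p+|\nabla F|^p)$. The same constant works for every larger square, since that is a union of unit squares.

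**Theorem A** (special case of Piterbarg, 1996, Theorem 14.2; see also Bickel and Rosenblatt, 1973b). *Let $X$ be a continuous centered stationary Gaussian field on $\mathbb R^2$ with unit variance. Suppose its spectral density is Lipschitz and compactly supported, with matrix of second moments $\Lambda$. Define $d_n$ from $\Lambda$ and $h=h_n\to0$ as in (4). Then, for all $\kappa\in\mathbb R$,*
$$\mathbb P\Big(d_n\Big(\sup_{[0,1/h]^2}|X|-d_n\Big)<\kappa\Big)\to e^{-2e^{-\kappa}}.$$

Such a field has smooth paths, a square-integrable covariance and a positive definite $\Lambda$.

The following lemmas are proved in Section 5.2, under Assumptions 1–3 and (2).

**Lemma 1.** *The limit $\Psi$ exists on $[-1,1]^2$. The kernels $k_h$ and $K$ are real, $K\ne0$, $\mathcal FK$ is Lipschitz, and $\mathcal Fk_h$ is bounded in $C^S(\mathbb R^2)$ uniformly in $h\le1$. For $|\alpha|\le1$,*
$$\|\partial^\alpha k_h-\partial^\alpha K\|_2\le Ch,\qquad \|(1+|\cdot|)\,\partial^\alpha K\|_2<\infty .$$

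Let $\mathcal H$ be the space of real $L^2$ functions whose Fourier transforms vanish outside $[-1,1]^2$. For $\varphi\in\mathcal H$ put
$$\varphi^*(u)=\max_{|\alpha|\le2}\ \sup_{|v-u|\le1}|\partial^\alpha\varphi(v)| .$$

**Lemma 2.** *For $\varphi\in\mathcal H$ and $2\le p\le\infty$, we have $\|\varphi^*\|_p\le C\|\varphi\|_2$.*

**Lemma 3.** *Let $\zeta$ be standard normal, and let $T_\lambda(\zeta)$ be the $\Phi(\zeta)$-quantile of the Poisson law with mean $\lambda\ge0$. Then*
$$\|T_\lambda(\zeta)-\lambda-\sqrt\lambda\,\zeta\|_{(2)}\le C\lambda^{5/12}.$$

**Lemma 4.** *The following bounds hold uniformly on $[0,1]^2$.*

*(i) $\ |h^\beta(\mathbb E\hat f_n-f)+b_n|\le C\big(h^{\beta+S_f}+(N^2ah)^{-1}\big)$.*

*(ii) If the $\mathcal Fk_h$ are bounded in $C^s(\mathbb R^2)$ for an integer $s\ge1$, then $|b_n|\le Ca^\nu(ah)^s\log^2(ah)$.*

## 5 Proofs

### 5.1 Proof of Theorem 1

By (2), $Nh\ge na^2h^2\to\infty$. Hence $1/h\le N\le n$.

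Put $\lambda_j=g(x_j)$ for $j\in J_n$, and $\lambda_j=Y_j=0$ for all other $j\in\mathbb Z^2$. Define
$$M(\varphi)=\frac1N\sum_j(Y_j-\lambda_j)\varphi(j/N),\qquad \tau(t)=\sqrt{g(ht)} .$$
By (1), for $t\in[0,1/h]^2$,
$$Z_n(t):=\frac{\hat f_n(ht)-\mathbb E\hat f_n(ht)}{\sqrt{v_n(ht)}}=\frac{M(k_h(t-\cdot))}{\tau(t)\|K\|_2}. \tag{6}$$
Fix $p=48$.

**Step 1: Coupling the block totals.** Let $L=\lceil\sqrt N\rceil$ and $\varepsilon=L/N$. Partition the plane into the blocks $B=\varepsilon(m+[0,1)^2)$, $m\in\mathbb Z^2$. Each block contains exactly $L^2$ of the points $j/N$. Let $\lambda_B\le CL^2$ be the sum of the corresponding $\lambda_j$.

Let $W$ be Gaussian white noise on $\mathbb R^2$. The variables $\zeta_B=W(1_B)/\varepsilon$ are independent and standard normal. Give block $B$ the total count $T_{\lambda_B}(\zeta_B)$. If $\lambda_B>0$, distribute this count multinomially over the points of $B$ with probabilities $\lambda_j/\lambda_B$, using fresh randomness for each block.

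By Poisson splitting, the resulting counts are independent $\text{Poisson}(\lambda_j)$ variables, so we may take them as the $Y_j$. The pairs consisting of the counts and the white noise in a block are independent across blocks.

Let $\sigma$ be the bounded step function equal to $\sqrt{\lambda_B}/L$ on $B$, and put $D(\varphi)=M(\varphi)-W(\sigma\varphi)$. We claim that
$$\|D(\varphi)\|_{(p)}\le CN^{-1/12}\|\varphi\|_2\qquad\text{for all }\varphi\in\mathcal H. \tag{7}$$

On a single block we have, for every bounded measurable $\varphi$,
$$\|D(1_B)\|_{(2)}\le C\varepsilon L^{-1/6},\qquad \|D(\varphi1_B)\|_{(p)}\le C\varepsilon\sup_B|\varphi|. \tag{8}$$
The first bound is Lemma 3, because $ND(1_B)=T_{\lambda_B}(\zeta_B)-\lambda_B-\sqrt{\lambda_B}\,\zeta_B$. For the second, the Gaussian variable $W(\sigma\varphi1_B)$ has standard deviation at most $C\varepsilon\sup_B|\varphi|$. The $Y_j$ have uniformly bounded $p$-th moments, so Rosenthal's inequality bounds $\|M(\varphi1_B)\|_{(p)}$ by $CN^{-1}L\sup_B|\varphi|$.

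Now let $\varphi\in\mathcal H$ and $\varphi_B=\inf_B\varphi^*$. On $B$, the function $\varphi$ is bounded by $\varphi_B$ and differs from its value at the center by at most $C\varepsilon\varphi_B$. Apply the first bound in (8) to the constant part and the second to the remainder. This gives the first of the estimates
$$\|D(\varphi1_B)\|_{(2)}\le C\varepsilon\varphi_B(L^{-1/6}+\varepsilon),\qquad \|D(\varphi1_B)\|_{(p)}\le C\varepsilon\varphi_B ,$$
and the second is immediate from (8).

By Lemma 2, $\sum_B\varepsilon^2\varphi_B^q\le\|\varphi^*\|_q^q\le C\|\varphi\|_2^q$ for $q=2$ and $q=p$. Rosenthal's inequality for $D(\varphi)=\sum_BD(\varphi1_B)$ therefore yields
$$\|D(\varphi)\|_{(p)}\le C\big(L^{-1/6}+\varepsilon+\varepsilon^{1-2/p}\big)\|\varphi\|_2 .$$
Since $L\ge N^{1/2}$ and $\varepsilon\le2N^{-1/2}$, this proves (7).

**Step 2: Freezing the intensity.** Let $t\in[0,1/h]^2$. For every $j\in\mathbb Z^2$,
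$$|\lambda_j-g(ht)|\le C|x_j-ht|=Ch\,|j/N-t| .$$
For $j\in J_n$ this holds because $g$ is Lipschitz. For the other $j$ it holds because $g$ is bounded and $|x_j-ht|\ge1$. Average over the block containing a point $u$, and divide by $\sigma(u)+\tau(t)\ge\sqrt{g_*}$. The result is
$$|\sigma(u)-\tau(t)|\le Ch\,(1+|u-t|),\qquad u\in\mathbb R^2. \tag{9}$$
Together with Lemma 1, this shows that, for $|\alpha|\le1$,
$$\|\sigma\,\partial^\alpha k_h(t-\cdot)-\tau(t)\,\partial^\alpha K(t-\cdot)\|_2\le Ch .$$
Since $\|W(\varphi)\|_{(p)}=C\|\varphi\|_2$ and $N\ge1/h$, we conclude from (7) that
$$\big\|M(\partial^\alpha k_h(t-\cdot))-\tau(t)\,W(\partial^\alpha K(t-\cdot))\big\|_{(p)}\le Ch^{1/12}. \tag{10}$$

**Step 3: Passing to the supremum.** The field $X(t)=W(K(t-\cdot))/\|K\|_2$ has spectral density proportional to $|\mathcal FK|^2$. By Lemma 1 it satisfies the hypotheses of Theorem A, with $\Lambda$ as in (4). We take its smooth version, whose derivatives at each point equal $W(\partial^\alpha K(t-\cdot))/\|K\|_2$ almost surely.

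On $[0,1/h]^2$ we have $\tau\ge\sqrt{g_*}$ and $|\nabla\tau|\le Ch$. By (6) and (10), the field $F=\tau\,(Z_n-X)$ thus satisfies
$$\mathbb E\big(|F(t)|^p+|\nabla F(t)|^p\big)\le Ch^{p/12}=Ch^4 .$$
The square has area $h^{-2}$, so Morrey's inequality gives $\mathbb E\sup|F|^{48}\le Ch^2$. Hence
$$\sup_{[0,1/h]^2}|Z_n-X|=O_P(h^{1/24}). \tag{11}$$

**Step 4: Conclusion.** As $d_n=O(\sqrt{\log(1/h)})$, the error in (11) is $o_P(1/d_n)$. Theorem A and Slutsky's lemma give the assertion for $\hat f_n-\mathbb E\hat f_n$.

Next, $d_nv_n^{-1/2}\le CNh^\beta\sqrt{\log n}$ on $[0,1]^2$. By Lemma 4(i) and (2),
$$d_n\sup_{[0,1]^2}\frac{|\mathbb E\hat f_n-f+h^{-\beta}b_n|}{\sqrt{v_n}}\le C\sqrt{\log n}\,\Big(Nh^{\beta+S_f}+\frac1{na^2h^2}\Big)\to0 .$$
This completes (i). The same bound on $d_nv_n^{-1/2}$ allows us to drop $h^{-\beta}b_n$ when $N\sqrt{\log n}\,\sup|b_n|\to0$. Under Assumption 4, that condition follows from Lemma 4(ii), (3) and (2). This proves (ii). $\square$

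### 5.2 Proofs of the auxiliary results

**Proof of Lemma 1.** The function $\tilde P(h,\xi)=h^{\beta'}P(\xi/h)$ is a polynomial in $(h,\xi)$. It has no real zeros with $h>0$, and $\Psi_h(\xi)$ is a continuous branch of $\tilde P^\gamma$.

If $\gamma\in\mathbb N$, all derivatives of $\tilde P^\gamma$ in $(h,\xi)$ are bounded on $(0,1]\times[-1,1]^2$. Otherwise this holds up to order $\lfloor\gamma\rfloor$, because these derivatives are sums of polynomials times powers $\tilde P^{\gamma-i}$ with $i\le\gamma$. The $C^S$ bound follows.

In both cases $\Psi_h(\xi)$ is Lipschitz in $(h,\xi)$ on this set. So $\Psi$ exists, is Lipschitz, and satisfies $|\Psi_h-\Psi|\le Ch$. Also $|\Psi|=|\tilde P(0,\cdot)|^\gamma$ is nonzero almost everywhere, so $K\neq0$.

The functions $\xi^\alpha\Psi\mathcal F\eta$ are Lipschitz with compact support, and both $L^2$ assertions now follow from Plancherel's identity. The kernels are real because $\psi$ and $\eta$ are. $\square$

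**Proof of Lemma 2.** Fix a Schwartz function $\rho$ with $\mathcal F\rho=1$ on $[-1,1]^2$. Then $\partial^\alpha\varphi=\varphi*\partial^\alpha\rho$, so $\varphi^*\le|\varphi|*\rho^*$, where $\rho^*$ is defined like $\varphi^*$. Since $\rho^*\in L^1\cap L^2$, Young's inequality gives the claim. $\square$

**Proof of Lemma 3.** For $\lambda\le1$ the norm is at most $2\sqrt\lambda\le2\lambda^{5/12}$.

For $\lambda>1$, let $F$ be the distribution function of $U=(T_\lambda(\zeta)-\lambda)/\sqrt\lambda$. A $\text{Poisson}(\lambda)$ variable is a sum of $\lceil\lambda\rceil$ i.i.d. Poisson variables with mean in $[\frac12,1]$. The Berry–Esseen theorem and Chebyshev's inequality therefore give
$$|F(x)-\Phi(x)|\le\min(C\lambda^{-1/2},x^{-2}).$$
As $U$ is a nondecreasing function of $\zeta$, we have $\mathbb E|U-\zeta|=\int|F-\Phi|\le C\lambda^{-1/4}$. Moreover $\mathbb EU^4=3+1/\lambda\le4$. By Hölder's inequality,
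$$\mathbb E|U-\zeta|^2\le(\mathbb E|U-\zeta|)^{2/3}(\mathbb E|U-\zeta|^4)^{1/3}\le C\lambda^{-1/6}.$$
Multiply by $\lambda$ and take square roots. $\square$

**Proof of Lemma 4.** (i) Put $t=y/h$ and $H(u)=g(hu)k_h(t-u)$, so that $h^\beta\mathbb E\hat f_n(y)=N^{-2}\sum_{j\in J_n}H(j/N)$. The squares of side $1/N$ centered at these points tile $h^{-1}A_n$. On each of them, the Lipschitz constant of $\nabla H$ is at most $C$ times the infimum of $k_h^*(t-\cdot)$ over that square. The midpoint rule, the Cauchy–Schwarz inequality and Lemma 2 give
$$\Big|h^\beta\mathbb E\hat f_n(y)-\int_{h^{-1}A_n}H\Big|\le\frac C{N^2}\int_{h^{-1}A_n}k_h^*(t-u)\,du\le\frac C{N^2ah}.$$
Since $\mathcal Fg=\mathcal Ff\,\mathcal F\psi$,
$$\int_{h^{-1}A_n}H+b_n(y)=\int_{\mathbb R^2}H=\frac{h^\beta}{(2\pi)^2}\int\mathcal Ff(\xi)\,\mathcal F\eta(h\xi)\,e^{i\xi^Ty}d\xi .$$
Assumption 2 implies $|1-\mathcal F\eta(h\xi)|\le C|h\xi|^{S_f}$. The right-hand side is therefore $h^\beta f(y)+O(h^{\beta+S_f})$.

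(ii) Fix a smooth $\chi$ that vanishes for $|u|\le\frac14$ and equals $1$ for $|u|\ge\frac12$. Put $w(u)=\chi(u)(u_1+iu_2)^{-s}$. Then $w$ vanishes at infinity and $(\partial_1+i\partial_2)w\in C_c^\infty$. Hence $\mathcal Fw$ is a Schwartz function divided by $i\xi_1-\xi_2$, and $\int(1+|\xi|)^{S_f}|\mathcal Fw|<\infty$. Define
$$G(z)=a^sg(z)\,w(a(y-z)),\qquad\Gamma(z)=(z_1+iz_2)^sh^{-2}k_h(z/h),\qquad V=G\cdot\Gamma(y-\cdot).$$
Outside $A_n$ we have $|a(y-z)|\ge\frac12$, and so
$$b_n(y)=\int_{\mathbb R^2\setminus A_n}V=\mathcal FV(0)-\frac1{(2\pi)^2}\int\mathcal FV\,\mathcal F1_{A_n}.$$
Let $Q=[-1/h,1/h]^2$. The $C^s$ bound gives $|\mathcal F\Gamma|\le Ch^s1_Q$, and thus $|\mathcal FV|\le Ch^s\,|\mathcal FG|*1_Q$. The function $|\mathcal F1_{A_n}(\xi)|\le4\prod_i\min(r_n,|\xi_i|^{-1})$ has integral at most $C\log^2(ah)$ over every translate of $Q$. Therefore
$$|b_n(y)|\le Ch^s\log^2(ah)\,\|\mathcal FG\|_1 .$$

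Since $G$ vanishes for $|z|\le1/(5a)$, Assumption 1(ii) gives $\|\mathcal FG\|_\infty\le\|G\|_1\le Ca^{s+S_g}$. Writing $\mathcal FG$ as a convolution and using $|\mathcal Fg|\le C|\mathcal Ff|$, we also get $\int|\xi|^{S_f}|\mathcal FG|\le Ca^s$. Hence, for every $R>0$,
$$\|\mathcal FG\|_1\le Ca^s\big(a^{S_g}R^2+R^{-S_f}\big).$$
The choice $R=a^{-S_g/(S_f+2)}$ gives $\|\mathcal FG\|_1\le Ca^{s+\nu}$. $\square$

### 5.3 Proof of Proposition 1

This example is not used in the proof of Theorem 1. It places bumps of $g$ and of the kernel on the edge of the observed square.

Take $\mathcal F\psi(\xi)=(1+|\xi|^2)^{-1}$, so that $\beta=2$ and $\gamma=1$. Let $S_f=2$ and $S_g=S_\eta=S=3$. With $q=n^{1/123}$, put $a=q^{-4}$ and $h=q^{-24}$. Then $N=q^{95}$, $na^2h^2=q^{67}$ and $h^4=(a^2h)^3=q^{-96}$, so (2) holds.

Fix a smooth even function $\theta$ with $1_{[-1,1]^2}\le\theta\le1_{[-2,2]^2}$, and put
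$$\omega(\xi)=\theta(2\xi)-\theta(4\xi),\qquad \ell_h=\mathcal F^{-1}\big((h^2+|\xi|^2)\,\omega\big).$$
The first marginal of $\ell_0$ has Fourier transform $\xi_1^2\omega(\xi_1,0)\not\equiv0$. We can therefore choose $c$ with $I=\int_{u_1>-c}\ell_0\ne0$.

For $l\ge1$ let $q_l=2^{2^l}$, $R_l=q_l^{28}$ and $\delta_l=q_l^{-1/2}R_l^{-3}$. With $e_1=(1,0)^T$, define
$$g(z)=\theta(z)+\sum_lq_l^{-10}\,\theta\big(q_l^2(z-q_l^4e_1)\big),\qquad f=g-\Delta g,$$
$$\mathcal F\eta(\xi)=\theta(4\xi)+\omega(\xi)\sum_l\delta_l\cos\big((R_l+c)\xi_1\big).$$
The $l$-th summand of $g$ contributes $O(q_l^{-2})$ to both $\int(1+|\xi|)^4|\mathcal Fg|$ and $\int(1+|z|)^3g$, and $g=1$ on $[0,1]^2$. So Assumption 1 holds. Assumption 2 holds because $\sum\delta_l\le1$ and $\sum\delta_lR_l^3<\infty$.

Up to a function that is bounded in the Schwartz space uniformly in $h$, the even kernel $k_h$ equals
$$\frac12\sum_m\delta_m\big[\ell_h(\cdot-(R_m+c)e_1)+\ell_h(\cdot+(R_m+c)e_1)\big].$$
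Let $n=q_l^{123}$, so that $q=q_l$, and insert this expansion into $b_n(0)=\int_{u\notin h^{-1}A_n}g(hu)k_h(u)\,du$. The square $h^{-1}A_n$ has half-side $R_l+1/(2N)$.

* The Schwartz term and the terms with $m<l$ contribute less than any power of $1/q$, since $R_m\le\sqrt{R_l}$.
* The terms with $m>l$ contribute $O(\delta_{l+1})=O(q^{-169})$.
* The term $m=l$ contributes $\frac12\delta_lq^{-10}(I+o(1))$. Indeed, $g(hu)$ equals $q^{-10}$ within distance $q^{22}$ of $R_le_1$, and vanishes within that distance of $-R_le_1$.

Thus $N|b_n(0)|\sim\frac12|I|\,q^{1/2}$ along this subsequence. On the other hand, Theorem 1(i) gives
$$Nh^\beta\big(\hat f_n(0)-f(0)\big)+Nb_n(0)=O_P\big(\sqrt{\log n}\big).$$
The standardized error at the origin therefore grows like a power of $n$, and the probability in (5) tends to $0$ along the subsequence. $\square$
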